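# The Worst-Case Convergence Time of Event-Triggered Mass Summation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mass summation lets the nodes of a directed network compute the exact average of their integer values by forwarding and adding pairs of integers. Rikos and Hadjicostis gave a deterministic event-triggered version that stops transmitting, and stated that it needs $O(nm^2)$ steps on any strongly connected digraph with $n$ nodes and $m$ edges. We study its convergence time for worst-case round-robin orders and initial values. On balanced digraphs of diameter $D$, we show that it converges and stops within $O(mD\log^2 n)$ steps. Both logarithms are necessary: for every fixed $\varepsilon>0$, we construct balanced digraphs that attain this bound whenever $n\le m\le n^{2-\varepsilon}$ and $15\le D\le n^{1-\varepsilon}$. The second logarithm is caused by ties between leading masses. We also construct undirected graphs on which the algorithm takes $\Omega(n^3\log n)$ steps, which is within one logarithm of the upper bound. On unbalanced digraphs it can take $(n/2-2)!$ steps, so the $O(nm^2)$ bound is false in general.

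## I. INTRODUCTION

Networks of sensors and autonomous agents often need the average of values held by their members. Digital links carry only quantized information, and every transmission costs energy. This motivates averaging algorithms that work with integers, transmit only when an event calls for it, and fall silent when they are done.

Algorithm 3 of Rikos and Hadjicostis [1] has all three features. Each node starts with a *mass*, which is a pair of integers, and masses that meet are added. The largest masses, called *leading*, stay in place while the nodes broadcast their value. The other masses are forwarded in round-robin order. The bound given in [1] for the convergence time is $O(nm^2)$.

In this paper we ask how far that bound can be improved. The answer depends on whether the digraph is *balanced*, meaning that every node has equal in-degree and out-degree. All our lower bounds use suitably chosen round-robin orders and initial values.

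1. On unbalanced digraphs the bound fails. Both deterministic algorithms of [1] can take factorially many steps (Proposition 1).
2. On balanced digraphs of diameter $D$, Algorithm 3 converges and stops within $O(mD\log^2 n)$ steps. If the leading mass is always unique, $O(mD\log n)$ steps suffice (Proposition 2).
3. Our main result is that $O(mD\log^2 n)$ cannot be improved for $n\le m\le n^{2-\varepsilon}$ and $15\le D\le n^{1-\varepsilon}$, for any fixed $\varepsilon>0$ (Proposition 3).
4. Some undirected graphs require $\Omega(n^3\log n)$ steps (Proposition 4). In terms of $n$ alone, the worst case over balanced digraphs therefore lies between $\Omega(n^3\log n)$ and $O(n^3\log^2 n)$.

The main construction exploits the rule that a mass *equal* to the leading mass also stays in place. In [1] this rule gives rise to "partial mass summation". We use it to store many masses while the others travel, so that one slow process can be repeated logarithmically many times.

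Section II discusses earlier work, and Sections III and IV give the notation and the problem. Section V treats unbalanced digraphs. Sections VI and VII prove the upper and lower bounds for balanced digraphs, and Section VIII treats undirected graphs. Section IX lists open questions.

## II. LITERATURE REVIEW

Randomized algorithms for averaging with integer states were given in [2] for undirected graphs and in [3] for digraphs. Deterministic mass summation is developed in [1], [4]. A polynomial bound for a variant with transmission stopping is stated in [5], and the bound $nm^2$ is used in [6]. We know of no sharper analysis of Algorithm 3 on balanced digraphs.

A token forwarded in round-robin order is known as a *rotor walk*. A single walk covers an undirected graph or a balanced digraph in $O(mD)$ steps [7], [8], and this order is attained [9]. Our "arms" use the mechanism behind that lower bound, in which each excursion advances by one node. Lemma 2 is a form of the known relation between rotor walks and Euler tours [10]. It is also well known that rotor walks on general digraphs can be exponentially slow (see, e.g., [11]). Section V checks that this happens from the initial conditions of [1], on a digraph close to the extremal ones of [12].

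For several tokens that never merge or stop, Chalopin et al. [13] introduced a potential that sums a convex function of the edge loads over a time window. Kosowski and Uznański [14] bound how long an edge of an undirected graph can stay unused once such a system has become periodic. Lemma 1 uses a truncated form of the potential of [13]. The truncation removes the need to wait for periodicity and limits the effect of merges.

Finally, lazy random walks started at all nodes of an undirected graph coalesce in $O(n^3)$ expected steps [15]. Proposition 4 shows that deterministic mass summation does not meet this bound.

## III. NOTATION AND MATHEMATICAL BACKGROUND

The network is a strongly connected digraph without self-edges or parallel edges. It has $n\ge2$ nodes, $m$ edges and diameter $D$. An undirected graph is a digraph that contains the reverse of each of its edges, so it is balanced. We write $x_+=\max(x,0)$.

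Each node has a cyclic order on its outgoing edges and an initial position in this order. Whenever it sends a mass, it uses the next edge. Pairs of integers $(z,y)$ are added componentwise and compared lexicographically, with $z$ first. The *ratio* of $(z,y)$ is $y/z$.

## IV. PROBLEM FORMULATION

Node $v$ has an initial value $y_v\in\mathbb Z$, and $q$ is the average of these values. The node keeps a mass $\mu_v[t]$ and a state $\sigma_v[t]$, both equal to $(1,y_v)$ at time $0$. Step $t$ of Algorithm 3 leads from time $t$ to time $t+1$ as follows.

**Step 1. Comparing:** Node $v$ computes $\hat\sigma_v[t]$, the largest of its own state and the states of its in-neighbors.

**Step 2. Transmitting:** If $\mu_v[t]$ is nonzero and smaller than $\hat\sigma_v[t]$, node $v$ sends it along its next edge. Otherwise it keeps it.

**Step 3. Receiving:** The new mass $\mu_v[t+1]$ is the sum of what $v$ kept and received. The new state is $\sigma_v[t+1]=\max(\hat\sigma_v[t],\mu_v[t+1])$.

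States are broadcast initially and whenever they change, which suffices for Step 1. This follows the step-by-step description and the proofs in [1, Sec. VII]. (The pseudocode there names trigger conditions 2 and 3 for the broadcast, whereas the text uses 1 and 3.)

From now on, "mass" means nonzero mass. Masses *merge* when they are added. Let $\lambda[t]$ be the largest mass at time $t$. Masses equal to $\lambda[t]$ are *leading*, and the others are *followers*. We use two facts repeatedly.

**(F1)** By induction, $\hat\sigma_v[t]$ is the largest $\mu_u[t']$ such that $t'\le t$ and the distance from $u$ to $v$ is at most $t-t'+1$. Since $\lambda$ never decreases, a leading mass is not sent. Every mass smaller than $\lambda[t]$ is sent at every step from $t+D$ on.

**(F2)** A mass that is sent at step $t$ and does not merge is sent again at step $t+1$, because its new holder sees the state of the previous one.

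The *convergence time* $T$ is the first time from which all states have ratio $q$. This asks less than the convergence condition of [1], so our lower bounds apply to that condition too.

## V. MASS SUMMATION ON UNBALANCED DIGRAPHS

The $O(nm^2)$ bounds in [1] rest on the assertion that a packet forwarded in round-robin order reaches every node within $m^2$ steps. This fails on unbalanced digraphs.

The failure also affects Algorithm 2 of [1]. In that algorithm no states are broadcast, and every node sends its mass at step $0$. Afterwards a node sends its mass, and adopts it as its state, exactly when the mass is at least its state.

**Proposition 1.** *For every even $n\ge6$ there are digraphs with $n$ nodes, orders and initial values for which Algorithm 2 has $T\ge(n-2)!$, and others for which Algorithm 3 has $T\ge(n/2-2)!$.*

*Proof.* Take nodes $v_1,\dots,v_p$, with the edges $v_i\to v_{i+1}$ and all edges $v_i\to v_j$ for $j<i$. Let a single mass move from $v_1$ until it reaches $v_p$. Suppose that each $v_i$ sends it to all of $v_2,\dots,v_{i-1}$ before each use of $v_i\to v_{i+1}$.

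Let $x_i$ count the uses of $v_i\to v_{i+1}$, and put $S_i=x_i+\dots+x_{p-1}$. The mass enters $\{v_1,\dots,v_i\}$ at least $(i-1)S_{i+1}$ times and can leave only along $v_i\to v_{i+1}$. Hence $S_i\ge iS_{i+1}$. Since $S_{p-1}=1$, the walk takes at least $(p-2)!$ steps.

For Algorithm 2, take $p=n$ and give $v_i$ the value $i$. For $i<p$ let $v_i$ use the edge to $v_{i+1}$ first, and let $v_p$ use the edge to $v_1$ first. After step $0$, only the mass $(1,p)$ at $v_1$ moves. It keeps moving and absorbs the masses it meets. Until it reaches $v_p$, the state of $v_p$ has ratio $p\ne q$.

For Algorithm 3, take $p=n/2$ and join $p$ further nodes to $v_p$ in both directions. Give $v_1$ and $v_p$ the value $1$ and all other nodes the value $0$. Each $v_i$ orders its out-neighbors by increasing index. At time $1$ the only masses are $(p-1,1)$ at $v_1$ and $(p+1,1)$ at $v_p$. Until the first reaches the second, the state of $v_p$ has ratio $1/(p+1)\neq q$. ∎

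The rest of the paper concerns Algorithm 3 on balanced digraphs.

## VI. AN UPPER BOUND FOR BALANCED DIGRAPHS

We first show that $r$ masses cannot keep moving for long without about $r$ merges. The proof allows the leading mass to change at every merge.

**Lemma 1.** *Let the digraph be balanced, let $r\ge1$, and suppose that at least $r$ masses are sent at each of the steps $a,\dots,b$. If the number of masses drops by at most $r$ from time $a$ to time $b$, then $b-a+1\le62mD$.*

*Proof.* Put $A=8D$ and $\ell=\lceil Am/r\rceil$. Since $r\le n\le m$, we have $r\ell\le9mD$. Let $f_e[t]$ count the masses sent along edge $e$ in steps $t,\dots,t+\ell-1$, and define
$$\psi(x)=(A-x)_+^2,\qquad \Psi[t]=\sum_e\psi(f_e[t]).$$
Thus $0\le\Psi[t]\le64mD^2$.

Let $c_v[t]$ be the positive part of the number of masses that $v$ receives at step $t$ minus the number it sends at step $t+1$. By (F2), it vanishes unless masses merge at $v$. A merge of $j\ge2$ masses contributes at most $j\le2(j-1)$. Therefore
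$$\sum_{t=a}^{b-1}\sum_v c_v[t]\le2r. \tag{1}$$

Fix $t$ with $a\le t\le b-\ell$. By the round-robin rule, the numbers $f_e[t+1]$ on the edges leaving $v$ lie in $\{\beta_v,\beta_v+1\}$, where $\beta_v$ is their minimum. Let $\chi_v$ be the affine function that agrees with $\psi$ at these two points. Its slope lies in $[-2A,0]$, and for integers $x\ge0$,
$$\psi(x)-\chi_v(x)\ge(\min(x,A)-\beta_v-1)_+^2 .$$
Indeed, the left side is nonnegative by convexity. It equals $(x-\beta_v)(x-\beta_v-1)$ for $\beta_v<x\le A$, and it is nondecreasing for $x>\beta_v$.

Sum over the edges entering $v$ and subtract the terms of $\Psi[t+1]$ for the edges leaving $v$. The constant terms of $\chi_v$ cancel because the digraph is balanced. Summing over $v$ gives
$$\Psi[t]-\Psi[t+1]\ge E[t]-2A\sum_{t'=t}^{t+\ell-1}\sum_vc_v[t'], \tag{2}$$
where
$$E[t]=\sum_v\ \sum_{e\text{ entering }v}(\min(f_e[t],A)-\beta_v-1)_+^2 .$$

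Call $t$ *good* if no merge occurs in steps $t,\dots,t+\ell-1$. At most $r\ell\le9mD$ values of $t$ are not good. If $t$ is good, a node $\omega$ holding a leading mass sends nothing during these steps. On the other hand, some edge $e_0$ has $f_{e_0}[t]\ge r\ell/m\ge A$.

Let $v_1,\dots,v_j=\omega$ be a shortest path from the head of $e_0$ to $\omega$, so that $j\le D+1\le2D$. Let $e_i$ be the path edge leaving $v_i$, with $e_j$ any edge leaving $\omega$. Put $\phi_i=\min(f_{e_i}[t],A)$, so that $\phi_0=A$ and $\phi_j=0$. An edge carries at most one mass per step, so $\beta_{v_i}\le f_{e_i}[t]+1$. By the Cauchy–Schwarz inequality,
$$E[t]\ge\sum_{i=1}^j(\phi_{i-1}-\phi_i-2)_+^2\ge\frac{(A-2j)^2}{j}\ge8D .$$

Summing (2) over $t$ and using (1), the number of good times is at most $(64mD^2+4Ar\ell)/(8D)\le44mD$. Hence $b-a+1\le44mD+9mD+\ell\le62mD$. ∎

**Proposition 2.** *On a balanced digraph, for all orders and initial values, Algorithm 3 converges and ceases all transmissions within $O(mD\log^2n)$ steps. If the leading mass is unique at all times, it does so within $O(mD\log n)$ steps.*

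*Proof.* Once all masses are equal, they have ratio $q$ and are never sent again. All states then equal them within $D$ steps.

Suppose that there are $k\ge2$ masses at time $t_0$. Let $t_1\ge t_0$ be the first time at which $\lambda$ exceeds $\lambda[t_0]$ or all masses are equal. Before $t_1$, the number $F$ of followers does not increase and the number of leading masses does not decrease. All followers are sent at each step from $t_0+D$ to $t_1-1$. For each $r=1,2,4,\dots$, Lemma 1 applies to those of these steps at which $r\le F<2r$. Thus
$$t_1-t_0\le D+62mD(1+\log_2n).$$

If $\lambda[t_1]>\lambda[t_0]$, then from step $t_1+D$ on, every mass that has not merged since $t_0$ is sent at each step. While more than $3k/4$ masses remain, fewer than $k/2$ of the original $k$ have taken part in a merge. Lemma 1 with $r=\lfloor k/2\rfloor$ shows that this lasts at most $62mD$ steps. Hence, within $O(mD\log n)$ steps of $t_0$, either all masses are equal or at most $3k/4$ remain. Repeating this $O(\log n)$ times proves the first claim.

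If the leading mass at time $t_0$ is unique, the other $k-1$ masses are already smaller than $\lambda[t_0]$. The last application of Lemma 1 is then valid from step $t_0+D$, which proves the second claim. ∎

## VII. A MATCHING LOWER BOUND

The construction has two hubs. Masses circulate in pairs at one hub and slowly cross to the other. When $j$ pairs remain, the next crossing takes about $mD/j$ steps, so emptying the hub takes about $mD\log n$ steps.

A pair that has crossed merges into a mass that ties with the leading mass, and therefore stops. When the first hub is empty, the stopped masses are released, form new pairs and cross back. The number of masses is only halved in each such *stage*, so there are $\Theta(\log n)$ stages. One *marked* pair always crosses last. It triggers the release and keeps the leading ratio different from $q$.

### A. Building Blocks

**Petals.** A *petal* at a node $x$ consists of $p$ other nodes, each joined to $x$ in both directions, and a balanced set of edges among these $p$ nodes. Node $x$ uses its $p$ edges into the petal consecutively. The petal is *at rest* if each of its $p$ nodes last used its edge to $x$. For $p\ge3$, using 2-cycles and at most one directed triangle, we can give a petal any number of edges from $2p+2$ to $p^2$.

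**Lemma 2.** *Suppose that $x$ sends a mass along its first edge into a petal at rest, and no other mass interferes. Then the mass traverses every edge of the petal exactly once and ends at $x$, leaving the petal at rest.*

*Proof.* Follow the mass until its $p$-th return to $x$. No edge is repeated, since the first repeated edge would leave a node other than $x$ that had been entered more often than its in-degree. So the $p$ returns do occur, and they use all $p$ edges into $x$. Each of these comes last in the order of its tail, so every edge has been used. ∎

**Lanes.** A *lane* from $u$ to $v$ consists of a new node $x$, called its *center*, the edges $u\to x\to v$, and one or two petals of new nodes at $x$. Its *length* is its number of edges, and its *size* is its number of new nodes. It is at rest if its petals are at rest and $x$ last used the edge to $v$. By Lemma 2, a mass passes through a lane at rest in a time equal to its length and leaves it at rest. Lanes have one petal unless stated otherwise.

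**Arms.** Fix integers $J\ge3$ and $c\ge1$, and put
$$K=4^J,\qquad d=2c+3,\qquad L=K+3d .$$
An *arm* joins two hubs $h_0,h_1$ and consists of two identical halves. The half at hub $h$ has nodes $a_0,\dots,a_c$ and $b_1,\dots,b_c$, the edges
$$h\to a_0,\qquad a_{i-1}\to a_i\to b_i\to a_{i-1}\quad(1\le i\le c),$$
and a lane from $a_0$ to $h$ of length $K$ and size $2^J+1$. The two nodes $a_c$ are joined in both directions. The distance between the hubs is $3c+4$.

The $d-1$ nodes of type $a_i$ form a chain, and each sends alternately towards the two hubs. Seen from $h$, the arm has *level* $j$ if the first $j$ of them last sent towards $h$ and the others last sent away from $h$. A mass entering from $h$ behaves in one of two ways.

- If $j<d-1$, it turns at node $j+1$ of the chain and returns to $h$, and the level becomes $j+1$. This *detour* takes between $K+1$ and $L$ steps, and its duration increases with $j$.
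- If $j=d-1$, it *crosses* to the other hub in $3c+2+K$ steps. The level becomes $0$ as seen from $h$, and $d-1$ as seen from the other hub.

**The queue process.** The following idealized process describes a hub that is being emptied.

*Setup:* Let $M>K$ be prime, let $d\ge2$, and let $g>(K+1)L$. A hub uses routes $0,\dots,M-1$ in cyclic order, and uses an arm just before route $0$. There are $k\le K$ items, which first *call* at the hub at times $t_1<\dots<t_k$. Consecutive terms of $t_1,\dots,t_k,t_1+\Lambda$ increase by at least $g$.

An item that takes a route calls again $\Lambda$ steps later. Every $d$-th use of the arm is a crossing, which removes the item. Every other use is a detour of at most $L$ steps, after which the item takes route $0$. Detours get longer until the next crossing.

**Lemma 3.** *Under the above Setup, the following hold.*

*(a) The items call in a fixed cyclic order. Each call comes at least $g-(K+1)L$ steps after the previous item started its route or its crossing.*

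*(b) The order in which the items cross depends only on $k$ and on the number $R$ of calls before the first crossing. Increasing $R$ by one shifts this order by one place in the cycle of items.*

*(c) If $j\ge1$ items remain after a crossing starts, the next crossing starts at least $dM\Lambda/(2j)$ steps later.*

*Proof.* We prove (a) by induction on the calls. While the number $j$ of items is constant, successive detours are $M$ calls apart. Since $M$ is coprime to $j$, the detours are dealt to the $j$ items cyclically. Any two items thus receive alternate terms of an increasing sequence in $[0,L]$, and their totals differ by at most $L$ at all times.

Over all values of $j$, the total detour times of two remaining items differ by at most $KL$. An item calls at its first calling time, plus a multiple of $\Lambda$, plus its total detour time so far. Consecutive calls in the cyclic order are therefore at least $g-KL$ apart, which gives (a).

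Exactly $dM$ calls lie strictly between two successive crossings, and (b) follows. Some item makes at least $dM/j$ of these calls. They span at least $(dM/j-1)\Lambda\ge dM\Lambda/(2j)$ steps, which gives (c). ∎

### B. The Network

Put $g=3KL$, and choose a prime $M$ with $8K^2<M<16K^2$. For an even integer $\Lambda$, put
$$\nu=\lceil\sqrt\Lambda\,\rceil+1,\qquad w=26M\nu+4d .$$
We assume
$$\Lambda\ge C_0(K^4+K^2d), \tag{3}$$
where the absolute constant $C_0$ is so large that $\Lambda\ge100gK$ and $\Lambda\ge100w$. All lanes introduced below have length between $\Lambda/4$ and $\Lambda$ and size between $\nu$ and $w$, so they exist.

The stages are $s=0,\dots,J-1$. In stage $s$, the hub $h_{s\bmod2}$ is *active* and the other is *passive*. Define
$$\delta_s=s+1,\quad N_s=2^{2J-s}-2,\quad u_s=(2^{s+1}w,\,0),\quad \tau_s=\big((2^{s+2}-1)w,\,-1\big).$$
These satisfy
$$u_s<\tau_s<u_{s+1}=2u_s,\qquad \tau_{s+1}=\tau_s+u_{s+1},\qquad N_s-2=2N_{s+1}. \tag{4}$$
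A *pair with gap $\delta$* consists of two equal masses that leave a hub $\delta$ steps apart. Stage $s$ will have $N_s$ *regular* pairs of masses $u_s$ and one *marked* pair of masses $\tau_s$, all with gap $\delta_s$.

**Bundles and traps.** The edges leaving a hub are grouped into *bundles* of two consecutive edges, one for each mass of a pair. A *plain* bundle consists of two lanes of length $\Lambda$ from the hub to itself.

A *trap* of stage $s$ with parameter $\beta$ is a node attached to the hub that is passive in stage $s$. Its bundle consists of two *in-lanes* from the hub, of lengths $\Lambda-\beta+\delta_s$ and $\Lambda-\beta$, in this order. It has two *out-lanes* to the hub, of lengths $\beta$ and $\beta-\delta_s$, in this order. Stage $s$ has the following traps.

- There are $N_s-2$ *ordinary* traps, numbered from $0$. Trap $i$ has parameter $\Lambda/2+2g\lfloor i/2\rfloor+\delta_{s+1}(i\bmod2)$.
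- There are two *special* traps, with parameters $\Lambda/2+\gamma_s$ and $\Lambda/2+\gamma_s+\delta_{s+1}$. The integer $\gamma_s$ is chosen in Lemma 6 and satisfies $|\gamma_s|\le3gK$; we set $\gamma_{J-1}=0$. Each special trap has a third in-lane of length $\Lambda-\beta$ and a third out-lane of length $\beta$. The two third in-lanes form one more bundle, which directly follows the bundles of the two traps.

A trap is *fresh* if its next out-lane is the first one, and *spent* if it is the second. Sending a single mass turns a fresh trap into a spent one.

**Lemma 4.** *Let a pair with gap $\delta$ enter the bundle of an empty trap of stage $s$. If $\delta=\delta_s$, its masses merge at the trap. If the trap is fresh and $\delta<\delta_s$, or spent and $\delta>\delta_s$, then each mass returns to the hub after exactly $\Lambda$ steps. For a special trap, so does a mass that arrives afterwards by the third in-lane. The trap is then fresh or spent as before.*

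*Proof.* The second mass reaches the trap $\delta-\delta_s$ steps after the first. In both listed cases, the first mass therefore takes the out-lane of length $\beta-\delta_s$. Every other mass takes an out-lane of length $\beta$, and each out-lane is used once. ∎

**Hubs.** The hubs are joined by two arms. Each hub uses its bundles in the following cyclic order:

1. the two edges into the arms;
2. one plain bundle;
3. the bundles of its ordinary traps, ordered by stage and then by number;
4. a *buffer* of plain bundles;
5. the three bundles of its special traps for each stage, ordered by stage.

The buffer is chosen so that items 2–5 contain $M$ bundles. Items 2 and 3 contain at most $2K$ bundles, and item 5 contains at most $3J$. Hence the buffer has more than $7K^2$ bundles.

**Sizes and timers.** In-lanes and plain lanes have size $\nu$, and out-lanes have size $4\nu$. There are two exceptions, both placed within the first $2K$ bundles of a buffer.

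- Two plain lanes at $h_1$, and $4N_0$ at $h_0$, are *timers*. A timer has size $w$ and two petals whose numbers of nodes differ by one.
- At each hub, two further plain lanes are enlarged, to sizes below $w$, so that its side has exactly $2w$ nodes outside timers. A *side* consists of a hub, its lanes and traps, and its halves of the arms.

The enlargement is possible because the other non-timer nodes of a side number at most $13M\nu+2d=w/2$. In particular, the two enlarged lanes have total size at least $3w/2$.

**Initial values and positions.** Node $a_i$ has value $-i$, and $b_i$ has value $i$. In each lane, the center has value $1$ and one other node has value $-1$. In two timers at $h_0$, a second node has value $-1$. All remaining values are $0$. The values sum to $-2$, so $q\ne0$.

Each node of a petal first uses its edge to the center. Each center first uses its edge out of the lane, except that the center of a timer begins with its second petal. Each $a_i$ first sends towards its own hub. Each trap is positioned so that it is fresh after two transmissions.

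Hub $h_1$ begins with the second edge of item 2. Hub $h_0$ begins with the second edge of one of the buffer bundles numbered $2K+1,\dots,3K$, to be chosen in Lemma 5.

The digraph is balanced and strongly connected. It has $(4K-2)w$ nodes and at most $5M\Lambda$ edges. Every node reaches its own hub within $2c+2$ edges and is reached from it within $c+3$ edges. The diameter is therefore at most $6c+9=3d$.

### C. Convergence Analysis

We say that stage $s$ is *ready* when the following conditions hold.

- **(R1)** Ordinary trap $0$ of stage $s$ holds $u_{s+1}$, and the next bundle of the passive hub is that of ordinary trap $1$.
- **(R2)** All remaining mass is about to leave the active hub as $N_s-1$ regular pairs and the marked pair. Their times are at least $g$ apart and lie in an interval of length $2gK$.
- **(R3)** The arms are empty and have the same level. In the resulting queue process, with pairs as items and bundles as routes, the marked pair crosses last.
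- **(R4)** Apart from passages in progress, all lanes are at rest, the traps of earlier stages are spent, and the other traps are fresh.

**Lemma 5.** *The timers and the initial position of $h_0$ can be chosen so that stage $0$ becomes ready.*

*Proof.* At step $0$, all nodes send except the centers and the nodes $b_i$. At time $1$, each $b_i$ holds $(2,0)$. Each center holds the mass of its lane, possibly together with that of one hub, trap or node $a_0$. The timers hold $(w,0)$, except for two that hold $(w,-1)$. All other masses have $z<w$ and $y=0$. Nothing is sent at step $1$, and both hubs have state $(w,0)$ at time $2$.

*The lanes.* At step $2$, the centers of all in-lanes and all plain lanes other than timers send. At time $3$, each hub thus holds a mass with $z\ge3w/2$, and each trap holds one with $z\le3\nu$. The traps and the centers of the arm lanes send at step $3$. The centers of the out-lanes have $z\ge4\nu$, so by (F1) they wait until step $4$. They then send, together with anything received from the traps.

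At time $5$, all lanes other than timers are empty and at rest, and all traps are fresh. Each hub holds $(2w-4c,0)$. Neither hub has sent since step $0$, because it holds the largest mass on its side and the hubs are at distance at least $7$.

*The arms.* By (F1), node $b_i$ first sees a larger mass at step $i+3$, so its mass reaches $a_{i-1}$ at time $i+4$. The mass from $b_1$ therefore moves along $a_0,a_1,\dots,a_c$ and collects the others as they arrive. The two resulting masses $(2c,0)$ of an arm pass each other on the two middle edges and continue to the opposite hubs.

All four such masses arrive at time $3c+K+6$. Both arms now have level $c+1$. The hub masses have remained equal, so neither has been sent, and each is now $u_0$.

*The timers.* The mass of a timer starts moving at step $3$ if it is $(w,0)$, and at step $2$ otherwise. It traverses the second petal and then reaches the hub. By dividing the edges between the two petals, we can prescribe any arrival time in $[\Lambda/8,3\Lambda/4]$.

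Let one timer $(w,-1)$ reach $h_0$ at time $t_0=\lceil\Lambda/8\rceil$, creating $\tau_0$. Hub $h_1$ then sends $u_0$ at step $t_1=t_0+3c+3$. Let both of its timers arrive at time $t_1+1$, completing a regular pair. This pair merges in ordinary trap $0$ of stage $0$ at time $t_1+1+\Lambda/2$, which gives (R1).

As a result, $h_0$ sends $\tau_0$ at step $t_2=t_1+\Lambda/2+3c+6$. Let the other timer $(w,-1)$ and two timers $(w,0)$ arrive at time $t_2+1$, completing the marked pair. For $1\le i<N_0$, let two timers arrive at each of the times $t_2+gi$ and $t_2+gi+1$. All these times are below $3\Lambda/4$, and the pairs enter buffer bundles without timers. This gives (R2) and (R4).

Finally, the $K$ permitted positions of $h_0$ give $K$ consecutive values of $R$ in Lemma 3(b). For one of them the marked pair crosses last, which gives (R3). ∎

**Lemma 6.** *If stage $s$ is ready, at least $dM\Lambda J/3$ steps pass before the marked pair crosses, and the leading mass is $u_{s+1}$ throughout. If $s+1<J$, then $\gamma_s$ can be chosen so that stage $s+1$ becomes ready afterwards.*

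*Proof.* By (R4) and Lemma 4, the bundles of every trap of a stage other than $s$ act as plain bundles for pairs with gap $\delta_s$.

*Emptying the active hub.* This hub has no trap of stage $s$. The two masses of a pair spend equal times in the two arms, and these times exceed $\delta_s$. Lemma 3(a) keeps different pairs more than $2J$ steps apart at the hub, so they do not interleave there or at a special trap. A bundle is reused only after $M>K$ calls, when its previous pair has returned.

Thus the execution follows the queue process. By Lemma 3(c) and $N_s\ge2^J$, the time until the last crossing is at least
$$\sum_{j=1}^{N_s-1}\frac{dM\Lambda}{2j}\ge\frac{dM\Lambda}{2}\ln N_s\ge\frac{dM\Lambda J}{3}.$$

*Filling the traps.* The first $N_s-3$ pairs to cross enter the remaining ordinary traps of stage $s$, one each. Each merges into $u_{s+1}$ before the next crossing. By (4), this mass is leading, so it stays.

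The next pair passes through the later ordinary traps, the buffer and the earlier special traps, and merges in the first special trap of stage $s$. This takes at most $L+M\Lambda$ steps. Only two pairs remain at the active hub, so the next crossing starts at least $dM\Lambda/4>L+M\Lambda$ steps later. The last regular pair then merges in the second special trap. In particular, no mass enters an arm from the passive side.

The marked pair takes the two third in-lanes. Its masses reach the two special traps one step apart and create $\tau_{s+1}$ in each. Traps at one hub are at distance $4$ from each other, so the later arrival still finds its trap occupied. Both new masses are leading and stay.

*Releasing the ordinary traps.* Suppose that $s+1<J$. Let $h$ be the hub that now becomes active, and let $h'$ be the other hub. By (F1), all ordinary traps of stage $s$ send at the same step. They use their first out-lanes and become spent. By the choice of their parameters, the masses reach $h$ as $N_{s+1}$ regular pairs with gap $\delta_{s+1}$. Reset the clock so that pair $i$ arrives at time $2gi$, for $0\le i<N_{s+1}$. These out-lanes are empty before any mass can come through an in-lane again.

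Let $\rho$ be the number of bundles that $h$ has left before the arms. Then $\rho\le3J<N_{s+1}$, so pair $\rho$ enters the arms. They have level $d-1$ as seen from $h$, so it crosses at once.

Hub $h'$ last used the arms. The pair therefore passes through its first plain bundle and its ordinary traps of earlier stages, which together form $\kappa\le2K$ bundles. It then merges in ordinary trap $0$ of stage $s+1$, at time
$$2g\rho+(3c+2+K)+\kappa\Lambda+\Lambda/2+\delta_{s+1}.$$
This creates $u_{s+2}>\tau_{s+1}$ and gives (R1) for stage $s+1$.

*Releasing the special traps.* The special traps of stage $s$ are at distance $3c+8$ from the new leading mass. They both send $3c+7$ steps after it is formed, and become spent. Their masses reach $h$ as a marked pair with gap $\delta_{s+1}$, at time
$$(\kappa+1)\Lambda+\theta+\gamma_s,\qquad\text{where }\theta=2g\rho+L+\delta_{s+1}.$$

Meanwhile, the other regular pairs call at $h$ every $\Lambda$ steps. Up to and including their calls at the times $(\kappa+1)\Lambda+2gi$, they use at most $K(2K+2)<7K^2$ bundles. After its use of the arms, $h$ therefore does not get past its buffer. So these pairs neither disturb the occupied special traps nor enter the arms.

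Take $\gamma_s=(2i-1)g-\theta$ with $0\le i\le N_{s+1}$. Then $|\gamma_s|\le3gK$, and (R2) and (R4) hold for stage $s+1$. As $i$ varies, the marked pair takes every position in the queue, while $k$ and $R$ in Lemma 3(b) stay the same. Some choice therefore makes it cross last, which gives (R3).

There is no circularity in this choice. The numbers $\rho$, $\kappa$, $k$ and $R$ depend only on $d$ and on the numbers of bundles and pairs, and not on any $\gamma$. ∎

**Proposition 3.** *Fix $0<\varepsilon<1$. Let $n$ be sufficiently large, and let $n\le m\le n^{2-\varepsilon}$ and $15\le D\le n^{1-\varepsilon}$. There is a balanced strongly connected digraph with at most $n$ nodes, at most $m$ edges and diameter at most $D$, with orders and integer initial values in $[-D,D]$, for which Algorithm 3 has*
$$T=\Omega(\varepsilon^2\,mD\log^2n).$$
*Hence, for fixed $\varepsilon$, the worst-case convergence time over such digraphs is $\Theta(mD\log^2n)$.*

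*Proof.* Let $K=4^J$ be the largest power of $4$ not exceeding $n^{\varepsilon/8}$. Let $d$ be the largest odd integer not exceeding $D/3$, and let $\Lambda$ be the largest even integer not exceeding $m/(5M)$.

Since $K^6+K^4d=o(n)$, condition (3) holds. The number of nodes is $(4K-2)w=O(K^2\sqrt m+Kd)=o(n)$. The bounds on the edges and the diameter hold by the choice of $\Lambda$ and $d$.

By Lemmas 5 and 6, the $J$ stages last at least $dM\Lambda J^2/3$ steps in total. At the last crossing, a trap still has state $u_J$, whose ratio is $0\ne q$. Finally, $M\Lambda=\Theta(m)$, $d=\Theta(D)$ and $J=\Theta(\varepsilon\log n)$. The matching upper bound is Proposition 2. ∎

## VIII. A LOWER BOUND FOR UNDIRECTED GRAPHS

The lanes above share no nodes, which prevents the digraph from being dense. We now empty a single hub whose routes share their nodes.

**Proposition 4.** *For all sufficiently large $n$, there is an undirected graph with at most $n$ nodes, with orders and initial values, for which Algorithm 3 has $T=\Omega(n^3\log n)$.*

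*Proof.* Let $M$ be prime, and put $B=9M^2$ and $N=MB$. The graph has the following parts.

- There are blocks $X_i,Y_i$ of $B$ nodes each, indexed modulo $M$. Every node of an $X$-block is adjacent to every node of a $Y$-block.
- There are centers $x_0,\dots,x_{M-1}$, each adjacent to all block nodes and to a hub $h$.
- There is a path $h,a_1,\dots,a_{2N-1},\omega$, with one leaf $b_i$ at each $a_i$.
- There are $5N$ leaves at $h$ and $20N$ leaves at $\omega$.

The graph has at most $32N$ nodes. By Bertrand's postulate, we can choose $M=\Theta(n^{1/3})$ with $32N\le n$.

*Routes.* The set $X_i\cup Y_{i+r}$ forms a petal at $x_r$ with $W=2B^2+4B$ directed edges. For each such petal, fix a tour as in Lemma 2, so that every block node uses its edge to $x_r$ last. Route $r$ goes from $h$ to $x_r$, follows these tours for $i=0,\dots,M-1$, and returns to $h$. Its length is $\Lambda=MW+2$. The routes are edge-disjoint and contain all edges at the block nodes and centers. These nodes order their edges as they occur on routes $0,\dots,M-1$.

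Masses that start successive routes at least $2W$ steps apart follow these routes and never meet. Indeed, from one route to the next, the position of a block in the list of petals decreases by at most one. So each mass has finished with a block before the next mass enters it. Also, a center is reused only after at least $2WM>\Lambda$ steps.

The hub uses its leaves, then $a_1$, and then $x_0,\dots,x_{M-1}$. Node $a_i$ begins with $b_i$. If $i\le N$, it continues towards $\omega$ and then towards $h$. If $i>N$, it uses these two edges in the opposite order.

*Initialization.* Put $k=\lfloor M/4\rfloor$. Consider a fictitious execution in which, for every integer $r<k$, a mass starts route $r\bmod M$ at time $-4(k-r)W$. Stop it at time $1$, and then let the masses with $r\le0$ finish their routes. For $1\le r<k$, the mass on route $r$ is at $x_r$, between two petals. Every block node last sent to a center.

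Use the resulting positions as initial positions, with $h$ about to use $x_k$. However, move back by one edge the position of every block node and of every center other than $x_1,\dots,x_{k-1}$. Give the value $1$ to $h$, the centers and the nodes $b_i$. Give the value $100N$ to $\omega$, and the value $0$ to all other nodes.

At step $0$, exactly the nodes of value $0$ send. At step $1$, all centers see the larger mass at $h$. The masses at $x_1,\dots,x_{k-1}$ continue the fictitious execution, and the other centers send to $h$. The hub waits until it sees the mass of $\omega$ at step $2N$, and then its mass starts route $k$.

By (F1), the mass $(2,1)$ of $b_i$ reaches $a_i$ at time $\min(i,2N-i)+2$. Two masses therefore sweep the path from its ends, collect the others, and merge at $a_N$. Their sum has $z<5N$, so it continues and reaches $\omega$ at time $2N+2$. Every $a_i$ has then last sent towards $\omega$.

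*Emptying the hub.* Apart from visits to its leaf, each $a_i$ alternates between the two directions. So the path, together with the leaves of $h$, acts as an arm with $d=2N$ and increasing detours of at most $L=18N$ steps. A crossing mass is absorbed by the leading mass at $\omega$.

The $k$ moving masses first call at $h$ at the times $2N$ and $\Lambda-4(k-r)W$, for $1\le r<k$. The first call takes route $k$, so the path is empty before it is entered. Lemma 3 applies with $K=k$ and $g=3W$. Since $(k+1)L\le18MN\le W$, successive routes start at least $2W$ steps apart, as required.

The last crossing therefore starts no earlier than
$$\sum_{j=1}^{k-1}\frac{2NM\Lambda}{2j}\ge2N^3\ln k=\Omega(n^3\log n).$$
We have $q>1$, whereas every mass outside $\omega$ has ratio at most $1$. So the state of $\omega$ has ratio greater than $q$ until the last mass arrives. ∎

## IX. CONCLUDING REMARKS

We have analyzed event-triggered mass summation with transmission stopping, for worst-case orders and initial values. On unbalanced digraphs it has no polynomial bound. On balanced digraphs it needs $O(mD\log^2n)$ steps, and this is tight for $n\le m\le n^{2-\varepsilon}$ and $15\le D\le n^{1-\varepsilon}$. In that range, the algorithm can be slower than a single rotor walk by a factor of order $\log^2n$, and reaching this factor requires ties between leading masses.

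Two questions remain open. Our traps use one-way edges, and we do not know whether the second logarithm can occur on undirected graphs. We also do not know where, between $n^3\log n$ and $n^3\log^2n$, the worst case over all balanced digraphs with $n$ nodes lies.
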